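\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Off-Policy Evaluation of Slate Policies under Sequential Logging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When slate rewards are additive and the logging policy factorizes, off-policy evaluation needs a number of samples that is linear in the number of slots $K$. We study logging policies that instead fill the slots one after the other, with arbitrary dependence on the earlier slots and $\eps$-greedy exploration in every slot. For this class the available guarantees were exponential in $K$. We show that the minimax sample complexity is $e^{2\sqrt{IK}}$ up to polynomial factors, where $I$ is an explicit integral that depends only on $\eps$ and the number of actions per slot. The pseudoinverse estimator with one control variate attains this rate for every logging policy in the class. No estimator improves on it for a simple policy that balances exposure between two types of items. The exponent remains of order $\sqrt K$ for rewards with interactions of any fixed order, for Markov decision processes in which the states are covered and only the total reward is observed, and, up to a logarithmic factor, for rankings without repetition.
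\end{abstract}

\section{Introduction}
\label{sec:intro}

A page served by a streaming, search or shopping service is a slate of $K$ slots, each filled with one of $d$ actions. Such pages are often assembled from the top down, and the choice for a slot depends on what has been placed above it. This is how autoregressive recommenders work \citep{bello2018}, as do re-rankers that keep a page calibrated or fair \citep{steck2018,geyik2019}. The natural way to make such a system explore is to let each slot, with probability $\eps$, receive a uniformly random action, and then to carry on with the next slot.

\emph{Off-policy evaluation} (OPE) uses the resulting logs to estimate the value of another policy. Without assumptions on the reward this takes exponentially many samples in $K$ \citep{wang2017}. \citet{swaminathan2017}, building on \citet{cesabianchi2012}, proposed the pseudoinverse (PI) estimator for slate-level rewards whose mean is additive over the slots. They showed that it needs $O(Kd/\gamma)$ samples if, with probability $\gamma$, the \emph{whole} logged slate is uniformly random. \citet{vlassis2021a} and \citet{vlassis2021b} lowered the risk of PI with control variates, for logging policies that factorize over the slots. Other work uses slot-level rewards \citep{mcinerney2020}, learns an abstraction of the slate \citep{kiyohara2024}, or computes propensities of unordered slates under autoregressive logging \citep{xie2026}. A sequential $\eps$-greedy policy need not factorize, and it randomizes the whole slate only with probability $\gamma=\eps^K$. To our knowledge, the resulting bound $O(Kd\,\eps^{-K})$ was the best one available for these policies. It was therefore unclear whether the exponential savings of slate OPE come from additivity or from the special form of the logs.

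We settle this question. Under sequential logging the minimax sample complexity is $e^{2\sqrt{IK}}$, up to factors polynomial in $K$ and $d/\eps$, with $I$ given by \eqref{I} below (Theorem~\ref{thm:main}). Additivity thus always removes the exponential cost, but it does not make the cost polynomial. The lower bound holds for all estimators, and with two actions per slot it holds although every slot is marginally uniform. We also show that the exponent remains of order $\sqrt K$ when the reward has pairwise or any fixed order of interactions (Theorem~\ref{thm:q}).

The same question arises in reinforcement learning. \citet{jia2025} proved that, for Markov logging policies, observing only the total reward of a trajectory costs a factor polynomial in the horizon compared with observing every step's reward; see also \citet{ren2026}. Our results show that for exploring logging policies with memory the factor is $e^{\Theta(\sqrt K)}$ at horizon $K$ (Theorem~\ref{thm:mdp}). \citet{jajoo2026} recently proved an exponential lower bound for history-dependent logging in partially observed problems. That construction relies on erasing a hidden state, whereas ours has no hidden state and no unknown dynamics.

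\section{Notation and setup}
\label{notation}

We write $[K]=\{1,\dots,K\}$, $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. A random slate is $A=(A^1,\dots,A^K)\in[d]^K$, with $d\ge2$. The data are i.i.d.\ triples $\{x_i,a_i,r_i\}_{i=1}^n$, where $x_i$ is a context, $a_i$ is drawn from a known logging policy $\mu(\cdot|x_i)$, and $r_i$ is a Bernoulli reward with unknown rate $p(a_i,x_i)$. (The upper bounds hold for any rewards in $[0,1]$.) The estimand is the value $v_\pi=\E_\pi[R]$ of a known target policy $\pi$. Expectations without a subscript are under $\mu$.

Fix $0<\eps<1$ and put $\eta=\eps/d$. We call $\mu$ \emph{$\eps$-exploring} if
\begin{align}
\label{floor}
\mu(A^k=j \mid A^1,\dots,A^{k-1},X)\ge\eta \qquad \text{for all } k\in[K],\ j\in[d].
\end{align}
These are exactly the sequential $\eps$-greedy policies. Indeed, let $Z_1,\dots,Z_K$ be i.i.d., equal to each $j\in[d]$ with probability $\eta$ and to a symbol $\star$ with probability $1-\eps$. Set $A^k=Z_k$ if $Z_k\ne\star$. Otherwise use an independent seed $\omega_k$ to draw $A^k$ from the distribution $(\mu(\cdot\mid A^1,\dots,A^{k-1},X)-\eta)/(1-\eps)$. The slate generated from $(Z,\omega)$ in this way has law $\mu$. For $d=2$, condition \eqref{floor} defines the sources of \citet{santha1986}.

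Let $\F_q$ be the space of functions on $[d]^K$ that are sums of terms depending on at most $q$ slots each. We assume that $p(\cdot,x)\in\F_q$ for every $x$, with arbitrary dependence on $x$. The additive model is $q=1$. For a distribution $\mu$ on $[d]^K$ with full support, define
\begin{align}
\label{V}
V_q(\mu)=\max_{0\ne f\in\F_q}\frac{\|f\|_\infty^2}{\E[f(A)^2]}\,,
\qquad
V_q^*(K)=\sup\{V_q(\mu): \mu \text{ is $\eps$-exploring}\}.
\end{align}
The next two sections reduce the statistical problem to the study of $V_q^*(K)$.

\section{A family of pseudoinverse estimators}

For each context $x$, let $g(\cdot,x)$ be the unique element of $\F_q$ that satisfies
\begin{align}
\label{riesz}
\E[g f\mid x]=\E_\pi[f\mid x]\qquad\text{for all } f\in\F_q .
\end{align}
For $q=1$ this is the PI weight, and for $q=K$ it is the importance weight $\pi/\mu$. With $g_i=g(a_i,x_i)$, we use the estimator
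\begin{align}
\label{t}
t=\frac1n\sum_{i=1}^n\Big(r_i\,g_i-\frac{g_i-1}{2}\Big)
 =\frac12+\frac1n\sum_{i=1}^n\Big(r_i-\frac12\Big)g_i .
\end{align}
The control variate $g-1$ is the one studied by \citet{vlassis2021b}.

If $\mu$ factorizes and $\pi$ always shows the slate $a$, then for $q=1$ we have $\E[g^2]=1+\sum_k\alpha_k$, where $\alpha_k=1/\mu_k(a^k)-1$ are the slot-level divergences of \citet{vlassis2021a}. Applying Cauchy--Schwarz to \eqref{riesz} gives
\begin{align}
\label{factorized}
V_1(\mu)\le 1+K/\eta \qquad\text{for factorized $\eps$-exploring } \mu .
\end{align}

\section{Minimax and Bayes risk}

The following lemma shows that $t$ is minimax optimal up to a constant factor for the hardest target policy. Reductions of this kind are standard in OPE with linear models \citep[e.g.,][]{duan2020}, and we include the proof for completeness. Bayes risk means the mean squared error (MSE) averaged over a prior on the rates.

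\begin{lemma}
\label{lem:risk}
(i) If $V_q(\mu(\cdot|x))\le V$ for all $x$, then for every target policy $t$ is unbiased and has MSE at most $V/(4n)$.

(ii) Let $\mu$ not depend on the context, let $f\in\F_q$ satisfy $f(a^*)=\|f\|_\infty=1$, and put $V=1/\E[f^2]$. If $\pi$ always shows $a^*$, there is a prior on $\F_q$ under which every estimator has Bayes risk at least $V/(5n+40V)$.
\end{lemma}

\begin{proof}
(i) Unbiasedness is \eqref{riesz} with $f=p-\frac12$. Taking $f=g$ gives
\[
\E[g^2|x]=\E_\pi[g|x]\le\|g(\cdot,x)\|_\infty\le\sqrt{V\,\E[g^2|x]}\,,
\]
so $\E[g^2]\le V$. The claim follows from $|r_i-\frac12|\le\frac12$.

(ii) Let $p_z=\frac12+(z-\frac12)f$, where $z$ has density $\lambda(z)=30z^2(1-z)^2$ on $(0,1)$. Then $v_\pi=z$. Since $p_z(1-p_z)\ge z(1-z)$, the Fisher information of one observation satisfies $J(z)\le 1/(Vz(1-z))$. The van Trees inequality \citep{gill1995} says that the Bayes risk is at least $\big(n\int J\lambda+\int\lambda'^2/\lambda\big)^{-1}$. Here $\int J\lambda\le5/V$ and $\int\lambda'^2/\lambda=40$.
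\end{proof}

For $\delta\le1/10$, the number of samples needed to guarantee root MSE $\delta$ for every target therefore lies between $V_q(\mu)/(10\delta^2)$ and $\lceil V_q(\mu)/(4\delta^2)\rceil$. From here on we fix a context and drop it from the notation.

\section{Additive rewards}
\label{sec:additive}

Our result is expressed through a random variable $\xi$ with
\[
\Prob(\xi=1)=\eta,\qquad \Prob(\xi=0)=(d-2)\eta,\qquad \Prob(\xi=-1)=1-(d-1)\eta .
\]
This is the outcome of one slot whose actions are worth $1,0,\dots,0,-1$, when the greedy choice is the one worth $-1$. Its mean is $-\kappa$, where $\kappa=1-\eps$. The convex function $\Lambda(s)=\log\E[e^{s\xi}]$ vanishes at $0$ and at $\tau=\log(1+\kappa/\eta)$, and is negative exactly between these points. We define
\begin{align}
\label{I}
I=\int_0^\infty\Lambda(s)_-\,\frac{ds}{s}
 =-\int_0^\tau\log\Big(\eta e^{s}+(d-2)\eta+(\kappa+\eta)e^{-s}\Big)\frac{ds}{s}\,.
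\end{align}
For $s\ge0$ we have
\begin{align}
\label{Lambda}
\Lambda(s)\ge s+\log\eta,\qquad -\kappa s\le\Lambda(s)\le-\kappa s+s^2/2,
\end{align}
where the last two bounds are Jensen's inequality and Hoeffding's lemma. Together with the formula for $\tau$, these give
\begin{align}
\label{Ibounds}
2\kappa\le\tau\le\min\{\log(1/\eta),\ \kappa/\eta\},\qquad \kappa^2\le I\le\kappa\tau .
\end{align}
Given weights $w_1,\dots,w_K\ge0$ and i.i.d.\ copies $\xi_1,\dots,\xi_K$ of $\xi$, we write
\[
T_k=\sum_{j\ge k}w_j\,\xi_j,\qquad T_{K+1}=0 .
\]

To bound $V_1^*(K)$ from above, we must show that no logging policy can hold an additive function very close to zero. The first step is a reflection coupling that removes the logging policy from the problem.

\begin{lemma}
\label{lem:reflect}
Write $f\in\F_1$ as $f(a)=c+\sum_k\phi_k(a^k)$ with $\max\phi_k=-\min\phi_k=w_k$. If $\mu$ is $\eps$-exploring, then $\E[f^2]\ge\E[(T_k)_+^2]$ for every $k$.
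\end{lemma}

\begin{proof}
For each $j$ choose distinct actions $u_j,l_j$ with $\phi_j(u_j)=w_j$ and $\phi_j(l_j)=-w_j$. Obtain $Z'$ from $Z$ by exchanging the values $u_j$ and $l_j$ in every coordinate $j\ge k$. Generate $A$ from $(Z,\omega)$ and $A'$ from $(Z',\omega)$. Both slates have law $\mu$, and they agree before slot $k$.

Set $\xi_j=1$ if $Z_j=u_j$, set $\xi_j=-1$ if $Z_j\in\{l_j,\star\}$, and set $\xi_j=0$ otherwise. These are i.i.d.\ copies of $\xi$. For $j\ge k$, the difference $\phi_j(A^j)-\phi_j(A'^j)$ equals $2w_j$ if $\xi_j=1$, equals $0$ if $\xi_j=0$, and is always at least $-2w_j$. Hence $f(A)-f(A')\ge2T_k$, and
\[
4\,\E[(T_k)_+^2]\le\E\big[(f(A)-f(A'))^2\big]\le4\,\E[f^2]. \qedhere
\]
\end{proof}

The second step limits the size of the weights. Roughly, the sums $T_k$ rarely exceed $e^u$ only if order $u$ of the weights are near $e^u$. Since there are $K$ weights, this can hold only for $u$ up to order $\sqrt K$.

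\begin{lemma}
\label{lem:scales}
If $\E[(T_k)_+^2]\le1$ for all $k$, then $\max_k w_k^2\le42\,(K/\eta)^2\,e^{2\sqrt{IK}}$.
\end{lemma}

\begin{proof}
Let $w=w_\ell$ be the largest weight, which we may assume is positive, and define $U>0$ by $w=2Ue^U$. Put
\[
\Gamma(\theta)=\sum_j\Lambda(\theta w_j)_- .
\]
Fix $u\in[0,U]$ and $\theta=e^{-u}$. Let $E$ be the event that $T_k\ge1/\theta$ for some $k$. By Markov's inequality and a union bound, $\Prob(E)\le K\theta^2$.

We bound $\Prob(E)$ from below with the exponential martingale of classical ruin theory, run from the last slot backwards. For $k=K+1,K,\dots,\ell+1$ let
\[
M_k=\exp\Big(\theta T_k-\sum_{j\ge k}\Lambda(\theta w_j)\Big).
\]
We have $M_k\le e^{\theta T_k+\Gamma(\theta)}$, and $M_k\le M_{k+1}/\eta$ by \eqref{Lambda}. Stop as soon as $T_k\ge1/\theta$, or else at $k=\ell+1$. The stopped value $M$ has mean one. There are three cases.
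\begin{itemize}
\item On the event $E_1$ that the level $1/\theta$ is reached at some $k\ge\ell+1$, the sum was below that level one step before stopping. So $M\le e^{1+\Gamma(\theta)}/\eta$.
\item On the event $E_2$ that the level is not reached and $T_{\ell+1}\ge1/\theta-w$, we have $M\le e^{1+\Gamma(\theta)}$.
\item Otherwise $M\le e^{1+\Gamma(\theta)-\theta w}$.
\end{itemize}
If $E_2$ occurs and $\xi_\ell=1$, then $T_\ell\ge1/\theta$. Hence $\Prob(E)\ge\Prob(E_1)+\eta\,\Prob(E_2)$. Also $\theta w\ge2U\ge2u$, so $e^{-\theta w}\le\theta^2$. Using $K/\eta>2$, we obtain
\[
1=\E[M]\le e^{1+\Gamma(\theta)}\Big(\frac{\Prob(E)}{\eta}+\theta^2\Big)\le\frac{5K}{\eta}\,\theta^2e^{\Gamma(\theta)} .
\]
With $u_0=\frac12\log(5K/\eta)$, this says
\begin{align}
\label{eachscale}
\Gamma(e^{-u})\ge2(u-u_0)\qquad\text{for all } u\in[0,U].
\end{align}

On the other hand, the measure $ds/s$ in \eqref{I} is invariant under scaling. Each positive weight therefore contributes exactly $I$ to $\int_{\mathbb R}\Gamma(e^{-u})\,du$, whatever its size. Integrating \eqref{eachscale} over $u_0\le u\le U$ gives $(U-u_0)_+^2\le IK$, so $U\le u_0+\sqrt{IK}$. Thus $e^{2U}\le5(K/\eta)e^{2\sqrt{IK}}$. Moreover $U^2\le2u_0^2+2IK\le2.1\,K/\eta$, because $\log^2y\le4y/e^2$ for $y\ge1$ and $I\le\log(1/\eta)\le1/(e\eta)$. The result follows from $w^2=4U^2e^{2U}$.
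\end{proof}

The proof indicates which weights are extremal: those for which \eqref{eachscale} is nearly an equality at every scale. Let $\psi(1)=1$, $\psi(2)=-1$, and $\psi(j)=0$ for $j>2$, and put
\begin{align}
\label{balance}
w_k=e^{\sqrt{I(K+1-k)}},\qquad B_k=\sum_{j\le k}w_j\,\psi(A^j),\qquad B_0=0 .
\end{align}
The \emph{balancing policy} is the $\eps$-greedy policy whose greedy choice in slot $k$ is action $2$ if $B_{k-1}>0$, action $1$ if $B_{k-1}<0$, and a fair coin between the two if $B_{k-1}=0$. It is a position-weighted form of the biased coin design of \citet{efron1971}.

\begin{lemma}
\label{lem:balance}
If $IK\ge1$, then under the balancing policy $\E[B_K^2]\le e^2K^2/\eta^4$.
\end{lemma}

\begin{proof}
Let $\xi_j=\psi(Z_j)$, with $\psi(\star)=-1$. These are i.i.d.\ copies of $\xi$, and $\psi(A^j)=\xi_j$ whenever $B_{j-1}>0$. If $k$ is the last slot with $B_{k-1}\le0$, then $B_K\le w_k+T_{k+1}$. The law of $B_K$ is symmetric, so
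\begin{align}
\label{lastexit}
\E[B_K^2]\le2\sum_k\E[(w_k+T_{k+1})_+^2].
\end{align}
Fix $k$, and write $N=K+1-k$, $y=\sqrt{IN}=\log w_k$, and $h(v)=-\Lambda(\tau e^{-v})$ for $v\ge0$. Applying $s_+^2\le\theta^{-2}e^{\theta s}$ with $\theta=\tau/w_k$ gives
\begin{align}
\label{chernoff}
\E[(w_k+T_{k+1})_+^2]\le\frac{e^\tau}{\tau^2}\exp\Big(2y-\sum_{m=1}^{N-1}h\big(y-\sqrt{Im}\big)\Big).
\end{align}
The function $m\mapsto h(y-\sqrt{Im})$ is unimodal on $[0,N]$, because $\Lambda$ is convex, and takes values in $[0,\log(1/\eta)]$. Its integral over $[0,N]$ therefore exceeds the sum in \eqref{chernoff} by at most $\log(1/\eta)$. Substituting $v=y-\sqrt{Im}$ and using $\int_0^\infty h=I$, we find that this integral equals
\[
\frac2I\int_0^y(y-v)h(v)\,dv\ \ge\ 2y-\frac2I\int_0^\infty v\,h(v)\,dv .
\]
Let $v_0=\log(\kappa\tau/I)$, which lies in $[0,\log(1/\eta)]$ by \eqref{Ibounds}. Since $h(v)\le\kappa\tau e^{-v}$,
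\[
\int_0^\infty v\,h(v)\,dv\le v_0I+\kappa\tau\int_{v_0}^\infty(v-v_0)e^{-v}\,dv=(v_0+1)I .
\]
So the exponent in \eqref{chernoff} is at most $2+3\log(1/\eta)$. Finally, $e^\tau\le1/\eta$ and $\tau^2\ge2\kappa\tau\ge2I\ge2/K$. Each expectation in the sum in \eqref{lastexit} is thus at most $e^2K/(2\eta^4)$.
\end{proof}

The two sides match, which gives our main result.

\begin{theorem}
\label{thm:main}
For all $K\ge1$, $d\ge2$ and $0<\eps<1$, with $\eta=\eps/d$ and $I$ as in \eqref{I},
\begin{align}
\label{mainresult}
\frac{\eta^4}{8K^2}\;e^{2\sqrt{IK}}\ \le\ V_1^*(K)\ \le\ \frac{200K^4}{\eta^2}\;e^{2\sqrt{IK}} .
\end{align}
Moreover, for additive rewards and $0<\delta\le1/10$:
\begin{enumerate}
\item[(i)] For every $\eps$-exploring logging policy and every target policy, the estimator \eqref{t} has root MSE at most $\delta$ once $n\ge50K^4e^{2\sqrt{IK}}/(\eta^2\delta^2)$.
\item[(ii)] For the balancing policy and the target that always shows $(1,\dots,1)$, any estimator with worst-case root MSE at most $\delta$ needs $n\ge\eta^4e^{2\sqrt{IK}}/(80K^2\delta^2)$.
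\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ be $\eps$-exploring, and let $f\in\F_1$ satisfy $\E[f^2]=1$. Some slate has $|f|\le1$, so $\|f\|_\infty\le1+2K\max_kw_k$, with the weights of Lemma~\ref{lem:reflect}. Lemmas~\ref{lem:reflect} and~\ref{lem:scales} then give $\|f\|_\infty\le14(K^2/\eta)e^{\sqrt{IK}}$, which proves the upper bound.

For the lower bound take the balancing policy and $f=B_K/\sum_kw_k$, so that $\|f\|_\infty=f(1,\dots,1)=1$. If $IK\ge1$, Lemma~\ref{lem:balance} and $\sum_kw_k\ge e^{\sqrt{IK}}$ show that $1/\E[f^2]$ is at least the left side of \eqref{mainresult}. If $IK<1$, that side is less than $1\le1/\E[f^2]$. Statements (i) and (ii) now follow from Lemma~\ref{lem:risk}.
\end{proof}

The hard instance has a simple reading when $d=2$. There are two types of items. The user looks at one slot, chosen with probability proportional to $w_k$, and clicks with probability $z$ on the first type and $1-z$ on the second. The logging policy tries to give both types equal exposure, and in doing so it hides $z$. By symmetry each slot is marginally uniform, so all the divergences $\alpha_k$ equal one. A factorized policy with these marginals would give MSE at most $(K+1)/(4n)$. If the position of the click were logged, slot-level importance weighting would give MSE at most $1/n$ under the balancing policy itself. Slot-level divergences therefore do not control the difficulty of slate OPE once the slots are dependent.

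More exploration within the sequence helps little. For fixed $d$ and $\eps$ bounded away from zero, \eqref{Ibounds} gives $I=\Theta((1-\eps)^2)$. The worst-case sample complexity is then polynomial in $K$ if and only if
\[
1-\eps=O\big(\log K/\sqrt K\big),
\]
that is, if and only if on average all but $O(\sqrt K\log K)$ slots are filled at random.

Exploring at a different time helps a great deal. Suppose that the system first completes a draft slate, by any method, and then replaces each slot by a uniform action, independently with probability $\eps$. This randomizes equally many slots. Given the draft, the policy factorizes, so $\|f\|_\infty^2\le(1+K/\eta)\,\E[f^2\mid\text{draft}]$ by \eqref{factorized}. Averaging over drafts gives $V_1(\mu)\le1+K/\eta$. The superpolynomial cost comes from letting later slots react to the exploration in earlier ones.

\section{Other reward and slate models}

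The order $\sqrt K$ of the exponent is not special to additive rewards on a product of action sets. Each upper bound below uses runs of $b$ consecutive slots. We choose $b$ through the following fact: for $\alpha,\beta>1$ and $b=\lceil\sqrt{K\log\beta/\log\alpha}\,\rceil$,
\begin{align}
\label{blocks}
\alpha^{b}\beta^{K/b}\le\alpha\,\exp\big(2\sqrt{K\log\alpha\,\log\beta}\big).
\end{align}

\subsection{Interactions between slots}

With interactions, earlier actions can cancel the effect that later ones will have, and the coupling of Lemma~\ref{lem:reflect} no longer applies. We use instead a control process in the sense of \citet{lichtenstein1989}, in which a player may dictate a few terms of a sequence as it is revealed.

\begin{lemma}
\label{lem:control}
Let $f(y_1,\dots,y_m)$ be defined on a product of finite sets, and be a sum of functions of at most $q\ge1$ variables each. There is a rule that goes through the variables in order and, knowing the earlier values, prescribes the values of at most $q$ of them, such that for any values of the others
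\[
|f(y)|\ge\tfrac12\,12^{-qm}\,\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Assume $f\ne0$, and fix a reference value $o_l$ for each variable. Let $F$ be the function obtained from $f$ once the first $i$ variables are set. By inclusion--exclusion it has a unique expansion $F=\sum_SF_S$ over $S\subseteq\{i+1,\dots,m\}$, where $F_S$ depends only on the variables in $S$ and vanishes if any of them takes its reference value. We have $F_S=0$ for $|S|>q$. Define
\[
H_j=\max_{|S|=j}\ \|F_S\|_\infty\prod_{l\in S}6^{\,l-i},
\]
with $H_j=0$ if there is no such $S$. Call an index $j$ \emph{leading} if $H_j>0$ and $H_{j'}\le3H_j$ for all $j'>j$. The rule maintains a leading index. At $i=0$ it takes the $j\le q$ that maximizes $H_j$, for which
\[
\|f\|_\infty\le\sum_S\|F_S\|_\infty\le H_j\prod_{l\ge1}(1+6^{-l})\le2H_j .
\]

Let primes denote the quantities after $y_{i+1}$ is set. Then $F'_S=F_S+F_{S\cup\{i+1\}}(y_{i+1},\cdot)$, so $H'_{j'}\le6^{-j'}(H_{j'}+H_{j'+1}/6)$ for every $j'$. If $j$ is leading, it follows that
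\begin{align}
\label{higher}
H'_{j'}\le\tfrac32\,6^{-j}H_j\qquad\text{for all } j'\ge j .
\end{align}
Let $S$ attain the maximum in $H_j$.

If $i+1\notin S$, the rule prescribes nothing. For any value of $y_{i+1}$ we have $H'_j\ge6^{-j}(H_j-H_{j+1}/6)\ge\frac12\,6^{-j}H_j$. By \eqref{higher}, $j$ remains leading.

If $i+1\in S$, put $S^-=S\setminus\{i+1\}$ and choose $y^*$ with $\|F_S(y^*,\cdot)\|_\infty=\|F_S\|_\infty$. The choices $y_{i+1}=y^*$ and $y_{i+1}=o_{i+1}$ give two functions $F'_{S^-}$ that differ by $F_S(y^*,\cdot)$. One of them has norm at least $\|F_S\|_\infty/2$, and the rule prescribes the corresponding value. Then $H'_{j-1}\ge\frac12\,6^{-j}H_j$. By \eqref{higher}, $j-1$ is now leading.

Each prescription lowers the index by one, so there are at most $q$ of them. Each step divides the value of $H$ at the maintained index by at most $2\cdot6^q\le12^q$. At $i=m$ only $S=\emptyset$ remains, so that value is $H_0=|f(y)|$.
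\end{proof}

\begin{theorem}
\label{thm:q}
For $1\le q\le K$,
\[
V_1^*\big(\lfloor K/q\rfloor\big)^q\ \le\ V_q^*(K)\ \le\ 4\,(144/\eta)^q\exp\big(5q\sqrt{K\log(1/\eta)}\big).
\]
In particular, for fixed $q$, $d$, $\eps$ and accuracy $\delta\le1/10$, the minimax sample complexity is $e^{\Theta(\sqrt K)}$.
\end{theorem}

\begin{proof}
For the lower bound, run independent copies of an $\eps$-exploring policy on $q$ disjoint runs of $\lfloor K/q\rfloor$ slots, and fill any remaining slots uniformly. A product of one additive function per run belongs to $\F_q$, and the ratios in \eqref{V} multiply.

For the upper bound, cut the slate into $m=\lceil K/b\rceil$ runs of at most $b$ slots, and regard each run as one variable in Lemma~\ref{lem:control}. A prescribed value of a run has conditional probability at least $\eta^b$ given the earlier runs. By backward induction over the runs, the logged slate obeys all of the at most $q$ prescriptions with probability at least $\eta^{qb}$. Hence $V_q^*(K)\le4\big(\eta^{-b}\,144^{K/b+1}\big)^q$. Apply \eqref{blocks}, noting that $2\sqrt{\log144}<5$.
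\end{proof}

\subsection{Rankings without repetition}

Suppose now that a slate is a list of $K$ distinct items out of $d\ge2K$, and define $V_1(\mu)$ by \eqref{V} on the set of such lists. We assume that every unused item has conditional probability at least $\eta$ in every slot, and that every item--slot pair has marginal probability at least $\eta$. Some condition of the second kind is needed, since otherwise an item may reach the last slot with exponentially small probability.

\begin{theorem}
\label{thm:rank}
Every such policy satisfies
\[
V_1(\mu)\le81\,(K/\eta)^2\exp\big(3\sqrt{K\log(4K)\log(1/\eta)}\big).
\]
For even $d$ there is such a policy, with all item--slot marginals equal to $1/d$, for which $V_1(\mu)\ge\eps^4e^{2\sqrt{I_2K}}/(128K^2)$. Here $I_2$ is the constant \eqref{I} for two actions.
\end{theorem}

\begin{proof}
For the lower bound, split the items into two halves. In each slot choose a half by the two-action balancing policy, and then a uniform unused item from that half. Each unused item has conditional probability at least $(\eps/2)/(d/2)=\eta$, and the marginals are uniform by symmetry. The function used in Theorem~\ref{thm:main}, applied to the sequence of halves, gives the bound.

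For the upper bound, let $f=c+\sum_k\phi_k$ satisfy $\E[f^2]=1$, with each $\phi_k$ shifted to have median zero over the items. Put $w_k=\max|\phi_k|$ and $w=\max_kw_k$, and assume $w>0$. Let $k$ maximize $w_k(4K)^{k/b}$. Then
\[
w_k\ge w\,(4K)^{-K/b},\qquad \sum_{j\ge k+b}w_j\le w_k/4 .
\]
Choose an item $i$ with $|\phi_k(i)|=w_k$. With probability at least $\eta$, the first $k-1$ slots do not contain $i$. At least $d/2\ge K$ items $i'$ satisfy $\phi_k(i)\phi_k(i')\le0$, so each such prefix leaves one of them unused. Extend the prefix in two ways, with $i$ or $i'$ in slot $k$ and the same further items up to slot $\min(K,k+b-1)$. The two partial sums of $f$, including $c$, differ by at least $w_k$. One of them has absolute value at least $w_k/2$, and every completion of that extension has $|f|\ge w_k/4$. The extension has conditional probability at least $\eta^b$, so $1\ge\eta^{b+1}w_k^2/16$. Therefore
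\[
\|f\|_\infty^2\le(1+2Kw)^2\le81K^2\eta^{-b-1}(4K)^{2K/b},
\]
and \eqref{blocks} completes the proof.
\end{proof}

\subsection{Rewards that depend on a state}

Finally, consider a finite Markov decision process with horizon $K$, states $S_k$ and actions $A^k\in[d]$. The state could describe a user moving down the page. Policies may depend on the whole history. We assume that $\mu$ gives every action conditional probability at least $\eta$, and that it covers the states:
\begin{align}
\label{cover}
\Prob_\pi(S_k=s)\le C\,\Prob_\mu(S_k=s)\qquad\text{for all policies $\pi$ and all $k,s$.}
\end{align}

\begin{theorem}
\label{thm:mdp}
For every $f=\sum_k\phi_k(S_k,A^k)$ and every policy $\pi$,
\begin{align}
\label{change}
\E_\pi[f^2]\le\frac{81C}{\eta}\exp\big(2\sqrt{K\log(9C)\log(1/\eta)}\big)\,\E[f^2].
\end{align}
For fixed $d$ and $\eps$, a factor $e^{\Omega(\sqrt K)}$ is necessary even with one state per step.
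\end{theorem}

\begin{proof}
The last statement is the lower bound of Theorem~\ref{thm:main}. For \eqref{change}, write $\|\cdot\|_\pi$ for the $L^2$ norm under $\pi$, and put $F_k=\sum_{j\ge k}\phi_j(S_j,A^j)$. Let $u_k(s)$ be the mean of $F_k$ when uniform actions are taken from $S_k=s$. Let $D_k(s)$ be the largest $L^2$ norm of $F_k-u_k(s)$ over policies started from $S_k=s$, and let $W_k=\|D_k(S_k)\|_\mu$. All of these are zero for $k>K$. Conditioning on the history and using \eqref{cover}, we get
\begin{align}
\label{tail}
\|F_k-u_k(S_k)\|_\pi\le\|D_k(S_k)\|_\pi\le\sqrt C\,W_k\qquad\text{for every } \pi .
\end{align}

Fix $k$ and a continuation policy $\sigma$ from each value of $S_k$. Let $\nu$ follow $\sigma$ in steps $k,\dots,\min(K,k+b-1)$ and $\mu$ in all other steps. Its likelihood ratio with respect to $\mu$ is at most $\eta^{-b}$. Put
\[
P=f-F_k,\qquad Q=F_k-F_{k+b}+u_{k+b}(S_{k+b}).
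\]
Since $f-P-Q=F_{k+b}-u_{k+b}(S_{k+b})$, inequality \eqref{tail} gives
\[
\|P+Q\|_\nu\le\Delta:=\eta^{-b/2}\|f\|_\mu+\sqrt C\,W_{k+b}.
\]
When $\sigma$ is uniform, the mean of $Q$ given the history up to $S_k$ is $u_k(S_k)$. Jensen's inequality then gives $\|P+u_k(S_k)\|_\mu\le\Delta$. It follows that $\|Q-u_k(S_k)\|_\nu\le2\Delta$ for every $\sigma$.

Now take the $\sigma$ that attains $D_k$, and follow it to the end instead of returning to $\mu$. This does not change the law of $Q-u_k(S_k)$. Using \eqref{tail} once more,
\[
W_k\le2\Delta+\sqrt C\,W_{k+b}=2\eta^{-b/2}\|f\|_\mu+3\sqrt C\,W_{k+b}.
\]
Iterating $m=\lceil K/b\rceil$ times and using $C\ge1$ gives $W_1\le\eta^{-b/2}(3\sqrt C)^m\|f\|_\mu$. The law of $S_1$ does not depend on the policy, so $f-u_1(S_1)$ has norm at most $W_1$ under both $\pi$ and $\mu$. Hence $\|f\|_\pi\le\|f\|_\mu+2W_1$, and $\E_\pi[f^2]\le9\,\eta^{-b}(9C)^{K/b+1}\,\E[f^2]$. Apply \eqref{blocks}.
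\end{proof}

Theorem~\ref{thm:mdp} is the counterpart, for logging policies with memory, of the change of trajectory measure lemma of \citet{jia2025}. Their lemma has a polynomial factor and needs coverage of the target policy only, but it uses the Markov property of $\mu$. When the dynamics are known, we can define $g$ by \eqref{riesz} on the functions $\sum_k\phi_k(S_k,A^k)$. The proof of Lemma~\ref{lem:risk}(i) then bounds the MSE of \eqref{t} by the factor in \eqref{change} divided by $4n$.

\section{Conclusions}

We determined the sample complexity of slate OPE with additive rewards under sequential $\eps$-greedy logging. It is $e^{2\sqrt{IK}}$ up to polynomial factors, and PI with one control variate attains it. An exponent of order $\sqrt K$ persists for interactions of fixed order and for state-dependent rewards. Randomizing the slots after the slate has been assembled restores a guarantee that is linear in $K$.

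These are worst-case statistical results, and a particular logging policy may be much more benign. We have not optimized the polynomial factors, nor addressed the cost of computing the weights \eqref{riesz} for a black-box logging policy. Two gaps remain in the extensions. In Theorem~\ref{thm:q} the coefficient of $\sqrt K$ is only located between order $\sqrt q$ and order $q$, and in Theorem~\ref{thm:rank} the two exponents differ by logarithmic factors.

\begin{thebibliography}{99}\small

\bibitem[Bello et~al.(2018)]{bello2018}
I.~Bello et al. Seq2Slate: Re-ranking and slate optimization with RNNs. arXiv:1810.02019, 2018.

\bibitem[Cesa-Bianchi and Lugosi(2012)]{cesabianchi2012}
N.~Cesa-Bianchi and G.~Lugosi. Combinatorial bandits. \emph{Journal of Computer and System Sciences}, 78, 2012.

\bibitem[Duan et~al.(2020)]{duan2020}
Y.~Duan, Z.~Jia, and M.~Wang. Minimax-optimal off-policy evaluation with linear function approximation. In \emph{ICML}, 2020.

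\bibitem[Efron(1971)]{efron1971}
B.~Efron. Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58, 1971.

\bibitem[Geyik et~al.(2019)]{geyik2019}
S.~C. Geyik, S.~Ambler, and K.~Kenthapadi. Fairness-aware ranking in search and recommendation systems with application to LinkedIn Talent Search. In \emph{KDD}, 2019.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Jajoo(2026)]{jajoo2026}
P.~Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

\bibitem[Jia et~al.(2025)]{jia2025}
Z.~Jia, A.~Rakhlin, and T.~Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

\bibitem[Kiyohara et~al.(2024)]{kiyohara2024}
H.~Kiyohara, M.~Nomura, and Y.~Saito. Off-policy evaluation of slate bandit policies via optimizing abstraction. arXiv:2402.02171, 2024.

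\bibitem[Lichtenstein et~al.(1989)]{lichtenstein1989}
D.~Lichtenstein, N.~Linial, and M.~Saks. Some extremal problems arising from discrete control processes. \emph{Combinatorica}, 9, 1989.

\bibitem[McInerney et~al.(2020)]{mcinerney2020}
J.~McInerney, B.~Brost, P.~Chandar, R.~Mehrotra, and B.~Carterette. Counterfactual evaluation of slate recommendations with sequential reward interactions. In \emph{KDD}, 2020.

\bibitem[Ren and Xie(2026)]{ren2026}
X.~Ren and T.~Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

\bibitem[Santha and Vazirani(1986)]{santha1986}
M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences}, 33, 1986.

\bibitem[Steck(2018)]{steck2018}
H.~Steck. Calibrated recommendations. In \emph{RecSys}, 2018.

\bibitem[Swaminathan et~al.(2017)]{swaminathan2017}
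A.~Swaminathan, A.~Krishnamurthy, A.~Agarwal, M.~Dud\'ik, J.~Langford, D.~Jose, and I.~Zitouni. Off-policy evaluation for slate recommendation. In \emph{NeurIPS}, 2017.

\bibitem[Vlassis et~al.(2021a)]{vlassis2021a}
N.~Vlassis, F.~Amat Gil, and A.~Chandrashekar. Off-policy evaluation of slate policies under Bayes risk. arXiv:2101.02553, 2021.

\bibitem[Vlassis et~al.(2021b)]{vlassis2021b}
N.~Vlassis, A.~Chandrashekar, F.~Amat Gil, and N.~Kallus. Control variates for slate off-policy evaluation. In \emph{NeurIPS}, 2021.

\bibitem[Wang et~al.(2017)]{wang2017}
Y.-X. Wang, A.~Agarwal, and M.~Dud\'ik. Optimal and adaptive off-policy evaluation in contextual bandits. In \emph{ICML}, 2017.

\bibitem[Xie et~al.(2026)]{xie2026}
Z.~Xie, S.~Xiang, H.~He, and D.~Liu. Quotient DAGs for off-policy evaluation: Forward-flow importance sampling and exact slate propensities. arXiv:2605.29500, 2026.

\end{thebibliography}

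\end{document}
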